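\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}

\title{On Spurious Clusters in Optimal Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Globally optimal embeddings in multidimensional scaling can be discontinuous. We ask whether these discontinuities can break data with convex support into separate clusters, and answer the question for each of the costs $(|x-x'|^q-|y-y'|^q)^2$, $q\geq 1$. We find the following: 1) For the quartic cost $q=2$ they cannot. Every optimal embedding of a distribution with convex support and finite fourth moment has connected support, whatever the input and output dimensions. 2) No other exponent has this property. For each $q\neq2$ there is a smooth positive density on a triangle whose optimal embeddings in the line are all disconnected. 3) Kruskal's stress $q=1$ can cut a convex polygon into arbitrarily many pieces, and for $q\geq3$ the uniform distribution on a high-dimensional ball is cut into two nearly equal halves. The positive result is proved by testing optimality against random reflections of parts of the embedding. This produces a family of weighted averages of the data at which the embedding must be continuous, and a pivoting argument shows that the family reaches across the hyperplane containing the discontinuities.
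\end{abstract}

\section{Introduction}
Low-dimensional embeddings are routinely used to look for clusters. When a plot falls into separate pieces, one would like to conclude that the data has some corresponding structure. For linear methods the weakest form of this inference is sound, because a linear image of a convex set is convex. In this work we ask whether it remains sound for non-linear multidimensional scaling.

Let $q\geq1$, let $\mu$ be a probability measure on $\R^d$ with finite moment of order $2q$, and let $\Pi(\mu)$ be the set of probability measures on $\R^d\times\R^m$ with first marginal $\mu$. Following Murray and Pickarski \cite{MP}, we call these measures \emph{embedding plans} and consider
\begin{equation}\label{DR}
\min_{\pi\in\Pi(\mu)}\J(\pi),\qquad \J(\pi):=\iint\big(|x-x'|^q-|y-y'|^q\big)^2\,\pi(dx\,dy)\,\pi(dx'dy').
\end{equation}
The second marginal $\nu$ of an optimal plan is the \emph{embedded distribution}. It is a projection of $\mu$ onto the measures on $\R^m$ in a Gromov--Wasserstein distance \cite{Memoli}. The case $q=1$ is Kruskal's raw stress \cite{Kruskal}, and $q=2$ is the quartic cost, also called the squared stress \cite{TYL}.

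It is shown in \cite{MP} that an optimal plan sends each $x$ to a solution of the \emph{marginal problem}, that is, to a point of
\begin{equation}\label{MPeq}
\Lambda_\pi(x):=\operatorname*{arg\,min}_{y\in\R^m}J_\pi(y|x),\qquad J_\pi(y|x):=\int\big(|x-x'|^q-|y-y'|^q\big)^2\,\pi(dx'dy').
\end{equation}
The same work shows that optimal plans for the quartic cost are induced by maps, and that these maps may jump. It gives a numerical example in which a local minimizer displays misleading clusters, and closes by asking how far discontinuous embeddings can alter the topology of the data. We study a precise question of this kind, about global minimizers:
\begin{center}
\emph{If the support of $\mu$ is convex, must the support of $\nu$ be connected?}
\end{center}
The next example shows why convexity is the natural hypothesis.

\begin{exmp}\label{ex:hook}
Take $q=2$, $d=2$, $m=1$, and let $\mu_0$ have equal masses at $(\pm1,0)$. As computed in \cite[Example 3.9]{MP}, the marginal minimizer has the sign of $x_1$ and jumps across the two rays $\{x_1=0,\ |x_2|>\sqrt2\}$. It also satisfies $y^2\geq|x|^2-2$, by Lemma \ref{lem:marginal} below.

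Let $K$ consist of the two segments joining $(1,0)$ to $(-1,0)$ and to $(-1,4)$. The second segment crosses one of the rays at $(0,2)$. The part beyond the crossing is sent into $(-\infty,-\sqrt2]$, and the rest of $K$ into $[-1,\infty)$. By Corollary \ref{cor:gap} below, this gap persists in every optimal embedding of every measure near $\mu_0$ with support $K$. Thus even star-shaped data can be disconnected by a global minimizer.
\end{exmp}

The convex hull of this $K$ is only slit by the ray, and its two sides remain joined near the origin. In general, however, the position of the discontinuities depends on moments of the unknown optimizer. They lie in a hyperplane which need not pass through the mean of the data, and it is not apparent what could prevent them from covering a whole cross-section of the convex hull. Our contributions are as follows.

\begin{enumerate}
\item (Theorem \ref{thm:main}) For $q=2$ and all $d,m$, the discontinuities of an optimal embedding never separate the convex hull of the data. In particular, if $\spt\mu$ is convex then $\spt\nu$ is connected. No density, symmetry or closeness to an $m$-plane is assumed.
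\item (Corollary \ref{cor:samples}) For samples from a distribution with compact convex support, the largest gap in an optimal quartic embedding tends to zero almost surely.
\item (Theorem \ref{thm:exponents}) For every $q\neq2$ the answer is negative, already for $d=2$ and $m=1$. Hence the quartic cost is the only cost in \eqref{DR} which never disconnects convex data.
\item (Theorems \ref{thm:kruskal} \& \ref{thm:ball}) For $q=1$ the number of spurious components is unbounded. For $q\geq3$ the uniform distribution on a high-dimensional ball is split into two parts of nearly equal mass.
\end{enumerate}

Section \ref{sec:marginal} describes the quartic marginal problem and gives a test for continuity at a point. Section \ref{sec:connected} proves the positive result. Section \ref{sec:other} treats samples and the other exponents, and Section \ref{sec:conclusion} lists some remaining questions.

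\subsection{Related Work}
The closest work is \cite{MP}, from which we take the relaxed formulation, the marginal problem and the polynomial form of that problem for $q=2$. Clark, Needham and Weighill \cite{CNW} relate multidimensional scaling to the semi-relaxed Gromov--Wasserstein problem and also obtain optimal maps. Trosset and Priebe \cite{TP} study consistency for the raw stress in the continuum. We know of no earlier result which guarantees connectedness of the embedded distribution in \eqref{DR} when the embedding is discontinuous.

Much recent work on the squared stress concerns data that can be embedded without error. In that setting spurious local minimizers exist \cite{Song,CMRB} and disappear when the output dimension is increased \cite{CMRB,Cris}, in fact by just one \cite{YZ}. Our question is complementary. It concerns global minimizers, and is trivial unless the optimal cost is positive.

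Artifacts of optimal embeddings have been studied in other forms. When all dissimilarities are nearly equal, stress minimization reduces to a pair interaction problem \cite{BLRS,DK}, and for suitable power laws the minimizers of such problems concentrate on the vertices of a simplex \cite{LM}. The first half of Theorem \ref{thm:ball} is an elementary instance of these facts. What we add there is an exact gap in finite dimension. For the continuum t-SNE energy, Calder, Huang, Murray and Pickarski \cite{CHMP} show that cutting a cube into ever more strips can prevent minimizers from existing.

Two of our tools have classical sources. Lemma \ref{lem:marginal} is a version of the optimality criterion for trust-region problems \cite{MS}, whose relevance to localization from squared ranges is known \cite{BSL}. The proof of Lemma \ref{lem:pivot} is in the spirit of Lemke's complementary pivoting \cite{Lemke}.

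\section{The Quartic Marginal Problem}\label{sec:marginal}
We use two facts from \cite[Theorems 2.9 and 3.2]{MP}: problem \eqref{DR} has a minimizer, and every minimizer satisfies $y\in\Lambda_\pi(x)$ for $\pi$-almost every $(x,y)$. The function $J_\pi$ is continuous, and is coercive in $y$ locally uniformly in $x$. Hence $\Lambda_\pi$ is locally bounded and has a closed graph, which contains $\spt\pi$. We write $\Lambda_\pi(K)=\bigcup_{x\in K}\Lambda_\pi(x)$.

In this section and the next, $q=2$ and $\pi$ is a fixed optimal plan. Let $(X,Y)$ and $(X',Y')$ be independent with law $\pi$, and let $\E'$ denote expectation over the primed pair only. Since $\J(\pi)<\infty$, the vector $Y$ has a finite fourth moment. After translating we may assume $\E X=0$ and $\E Y=0$. Let $K$ be the closed convex hull of $\spt\mu$, and put
\[
\rho:=|X-X'|^2-|Y-Y'|^2,\qquad \Sigma:=\E[YY^T],\qquad \Phi:=\E[YX^T],
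\]
so that $\J(\pi)=\E\rho^2$. Let $\lambda$ be the smallest eigenvalue of $\Sigma$, let $V$ be its eigenspace, and let $P$ be the orthogonal projection onto $V$. Define
\[
A:=2(\Sigma-\lambda),\qquad \kappa:=2\lambda-\E\big[|X|^2-|Y|^2\big],\qquad \varphi(x):=2\Phi x-\E\big[(|X|^2-|Y|^2)Y\big],
\]
where a scalar added to a matrix stands for a multiple of the identity. The matrix $A$ is positive semidefinite with kernel $V$. Expanding \eqref{MPeq}, as in \cite[Example 3.7]{MP}, gives
\begin{equation}\label{poly}
J_\pi(y|x)=|y|^4+2y^T\big(A+\kappa-|x|^2\big)y-4\varphi(x)\cdot y+J_\pi(0|x).
\end{equation}

\begin{lemma}\label{lem:marginal}
A point $y$ belongs to $\Lambda_\pi(x)$ if and only if
\begin{equation}\label{CPE}
(A+h)y=\varphi(x)\quad\text{and}\quad h\geq0,\qquad\text{where } h:=\kappa-|x|^2+|y|^2 .
\end{equation}
The number $h=h(x)$ is the same for all $y\in\Lambda_\pi(x)$ and is continuous in $x$. On the open set $\Omega:=\{h>0\}$ we have $\Lambda_\pi(x)=\{T(x)\}$ for a real analytic map $T$. If $h(x)=0$, then $x$ lies in $F:=\{P\varphi=0\}$, and for any $y\in\Lambda_\pi(x)$,
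\begin{equation}\label{sphere}
\Lambda_\pi(x)=\{z:\ z-y\in V,\ |Pz|=|Py|\}.
\end{equation}
\end{lemma}

\begin{proof}
The equation in \eqref{CPE} says that $y$ is a critical point of \eqref{poly}. At such a point,
\begin{equation}\label{gap}
J_\pi(z|x)-J_\pi(y|x)=\big(|z|^2-|y|^2\big)^2+2(z-y)^T(A+h)(z-y),
\end{equation}
so $h\geq0$ is sufficient for minimality. Conversely, let $y$ be a minimizer. If $y=0$, small $z\in V$ give $h\geq0$. If $y\neq0$, the choice $z=y-2(u\cdot y)u$ gives $u^T(A+h)u\geq0$ for all unit vectors $u$ with $u\cdot y\neq0$. By density this holds for all $u$, and $u\in V$ gives $h\geq0$.

By \eqref{gap}, the minimizers are exactly the $z$ with $|z|=|y|$ and $(A+h)(z-y)=0$. This gives the description of $\Lambda_\pi(x)$ and shows that $h(x)$ is well defined. If $h(x)=0$ then $P\varphi(x)=PAy=0$. Continuity of $h$ and $T$ follows from the closed graph and local boundedness of $\Lambda_\pi$. On $\Omega$ the Hessian $4(A+h+2yy^T)$ is invertible, so $T$ is analytic by the implicit function theorem.
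\end{proof}

Thus the embedding can jump only along its directions of least variance. Write $H:=h(X)\geq0$. The definition of $\kappa$ and the critical point equation give, almost surely,
\begin{equation}\label{balance}
\E'[\rho]=2\lambda-H,\qquad \E'[\rho\,Y']=(2\lambda-H)Y.
\end{equation}
Averaging the definition of $H$, and multiplying \eqref{CPE} by $Y^T$ and averaging, we also find
\begin{equation}\label{moments}
\E H=2(\kappa-\lambda),\qquad 2\Phi\Phi^T=A\Sigma+\E[HYY^T].
\end{equation}
We first dispose of the degenerate case.

\begin{lemma}\label{lem:flat}
If $\lambda=0$, then $\Lambda_\pi$ is single-valued on $K$ and is an isometry there.
\end{lemma}

\begin{proof}
Let $G=\Phi^T\Sigma^+$, where $\Sigma^+$ is the pseudoinverse. By \eqref{moments},
\[
0\leq\E|X-GY|^2=\E|X|^2-\tr(\Sigma^+\Phi\Phi^T)=-\tfrac12\E\big[H(1+Y^T\Sigma^+Y)\big].
\]
Hence $H=0$ and $X=GY$ almost surely, and then $G^TG=\Sigma^+\Sigma^2\Sigma^+$ is the projection onto $V^\perp$. Every $x\in K$ therefore equals $Gy$ for some $y\in V^\perp$, and $J_\pi(y|x)=0$. Since $Py=0$, Lemma \ref{lem:marginal} shows that $y$ is the only minimizer.
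\end{proof}

To show that a given point lies in $\Omega$ we use the following test, which does not require solving the marginal problem. For $\beta\in\R^m$ let
\[
L(x,\beta):=|x|^2-\kappa-2\beta\cdot\varphi(x)+|A\beta|^2 .
\]

\begin{lemma}\label{lem:test}
If $L(x,\beta)<0$ for some $\beta$, then $x\in\Omega$.
\end{lemma}

\begin{proof}
For $y\in\Lambda_\pi(x)$, equation \eqref{CPE} gives $L(x,\beta)=|y-A\beta|^2-h(x)(1+2\beta\cdot y)$. This is non-negative if $h(x)=0$.
\end{proof}

\section{The quartic cost: connectedness via folding}\label{sec:connected}
Assume until Theorem \ref{thm:main} that $\lambda>0$. The difficult case is $\dim V=1$, when $F$ is a hyperplane cutting $K$ in two. We must then find a point of $K\cap F$ which lies in $\Omega$. The only points known to belong to $K$ are weighted averages of the data, so we look for weights whose averages pass the test of Lemma \ref{lem:test}.

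\subsection{Folding perturbations}

\begin{defn}\label{def:admissible}
Let $w=w(X,Y)\geq0$ be square integrable with $\E w=1$, and let $\theta>0$. Put
\[
\bar x:=\E[wX],\qquad\bar y:=\E[wY],\qquad\beta:=(A+\theta)^{-1}\bar y,\qquad U:=1+2\beta\cdot Y .
\]
We call the pair $(w,\theta)$ \emph{admissible} if $w\leq U_+:=\max(U,0)$ almost surely.
\end{defn}

Note that $\bar x\in K$. Admissibility means that $w/U$ can be read as a probability, and we use it as the probability of reflecting a point in the hyperplane $\{1+2\beta\cdot y=0\}$. Unlike the needle perturbations of \cite{MP}, this may move a large fraction of the mass.

\begin{prop}[Folding]\label{prop:fold}
If $(w,\theta)$ is admissible, then $\bar x\in\Omega$. If in addition $\beta\neq0$, then with $w'=w(X',Y')$,
\begin{equation}\label{fold}
\E[ww'\rho]\geq\theta\,\E[wU]-\E[wHU].
\end{equation}
\end{prop}

\begin{proof}
If $\beta=0$ then $w\leq1$, so $w=1$ and $\bar x=0$. By \eqref{moments} we have $L(0,0)=-\kappa\leq-\lambda<0$, and Lemma \ref{lem:test} applies.

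Now let $\beta\neq0$. All expectations below are finite, because $w,U\in L^4$ and $H,\rho\in L^2$. Put $f=w/U$ where $w>0$ and $f=0$ elsewhere, so that $0\leq f\leq1$ and $fU=w$. Define $\tilde\pi\in\Pi(\mu)$ by reflecting $Y$ in the hyperplane $\{1+2\beta\cdot y=0\}$ with probability $f$, and leaving it in place otherwise.

The signed distance from $Y$ to this hyperplane is $U/(2|\beta|)$. So $|Y-Y'|^2$ changes by $UU'/|\beta|^2$ if exactly one of the two points is reflected, and is unchanged otherwise. By optimality,
\[
0\leq\J(\tilde\pi)-\J(\pi)=2\,\E\Big[f(1-f')\Big(\frac{U^2U'^2}{|\beta|^4}-\frac{2\rho\,UU'}{|\beta|^2}\Big)\Big].
\]
Since $fU=w$ and $(1-f)U=U-w$, this reads
\begin{equation}\label{rawfold}
\E\big[\rho\,w(U'-w')\big]\leq\E[wU]\;\frac{\E[U^2]-\E[wU]}{2|\beta|^2}.
\end{equation}
The relations $2\Sigma=A+2\lambda$ and $\bar y=(A+\theta)\beta$ give
\begin{equation}\label{wU}
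\E[U^2]=1+2\beta^TA\beta+4\lambda|\beta|^2,\qquad \E[wU]=1+2\beta^TA\beta+2\theta|\beta|^2,
\end{equation}
so the fraction in \eqref{rawfold} equals $2\lambda-\theta$. By \eqref{balance} we have $\E'[\rho\,U']=(2\lambda-H)U$. Substituting both into \eqref{rawfold} proves \eqref{fold}.

It remains to compute $L(\bar x,\beta)$. As $|X|^2-|Y|^2=\kappa-H$ and $\varphi$ is affine,
\[
\tfrac12\E[ww'\rho]=\kappa-\E[wH]-|\bar x|^2+|\bar y|^2,\qquad \varphi(\bar x)=\E[w\varphi(X)]=A\bar y+\E[wHY].
\]
Therefore, using \eqref{fold}, then $wHU\geq0$ and \eqref{wU},
\begin{align*}
L(\bar x,\beta)&=|\bar y-A\beta|^2-\E[wHU]-\tfrac12\E[ww'\rho]\\
&\leq\theta^2|\beta|^2-\tfrac\theta2\,\E[wU]-\tfrac12\E[wHU]\ \leq\ -\tfrac\theta2 .
\end{align*}
Lemma \ref{lem:test} completes the proof.
\end{proof}

The constant weight is admissible for every $\theta$. The next lemma supplies concentrated admissible weights, and uses them to show that $F$ passes through the relative interior of $K$.

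\begin{lemma}\label{lem:seed}
\begin{enumerate}
\item[(i)] If $\pi(B)>0$ and $PY\neq0$ on $B$, there is a set $B'\subset B$ of positive measure such that $(\one_{B'}/\pi(B'),\theta)$ is admissible for all small $\theta$.
\item[(ii)] Almost surely, $PY\neq0$ implies $H>0$.
\item[(iii)] For every nonzero $\omega\in V$, with positive probability both $\omega\cdot Y>0$ and $\omega\cdot\varphi(X)>0$. Consequently $P\varphi(K)$ is a neighborhood of $0$ in $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $(x_0,y_0)$ in the support of $\pi|_B$ with $Py_0\neq0$. Let $B'$ be the part of $B$ within distance $r$ of this point, and let $w=\one_{B'}/\pi(B')$. For small $r$ we have $PY\cdot P\bar y\geq|Py_0|^2/2$ on $B'$. As $\theta\to0$, we have $U=2\theta^{-1}PY\cdot P\bar y+O(1)$ uniformly on $B'$, and this eventually exceeds $w$.

(ii) Suppose that $B=\{H=0,\ PY\neq0\}$ has positive measure, and take $w,\theta$ as in (i). Since $\rho\leq4r^2$ on $B'\times B'$, \eqref{fold} and \eqref{wU} give
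\[
4r^2\geq\theta\,\E[wU]\geq2|\theta\beta|^2\geq2|P\bar y|^2\geq|Py_0|^2 .
\]
This is false for small $r$.

(iii) The variable $\omega\cdot Y$ has mean zero and positive variance, so it is positive with positive probability. On that event $\omega\cdot\varphi(X)=H\,\omega\cdot Y>0$ by (ii). Thus the convex set $P\varphi(K)$ lies in no half-space $\{\omega\cdot v\leq0\}$, and so it contains $0$ in its interior.
\end{proof}

\begin{remark}
Part (ii) and \eqref{sphere} recover, for this cost, the theorem of \cite{MP} that optimal plans are maps. Together with \eqref{moments}, part (ii) also shows that $\Phi$ has rank $m$ whenever $\lambda>0$. This is the non-degeneracy left open after Example 3.7 of \cite{MP}.
\end{remark}

\subsection{Crossing the hyperplane}
We now need an admissible weight whose average lies on $F$. The idea is easiest to see when $m=1$. Then $A=0$, and for every $\beta\neq0$ the weight $w=U_+/\E[U_+]$ is admissible with $\theta=\bar y/\beta>0$. As $\beta$ runs through $\R$, the averages $\bar x$ trace a curve in $K\cap\Omega$ from one side of $F$ to the other.

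For $m\geq2$ the relation $(A+\theta)\beta=\bar y$ is a vector equation, and we have no explicit curve. We show instead that on a finite probability space the set of all admissible pairs is connected.

\begin{lemma}[Pivoting]\label{lem:pivot}
Consider a finite probability space in which every point has positive mass. Let $S_\theta$, $\theta\in[\theta_0,\theta_1]$, be a continuous family of self-adjoint operators on its $L^2$ space with $S_\theta1=1$, and let
\[
\G:=\big\{(w,\theta):\ \E w=1,\ \ 0\leq w\leq(S_\theta w)_+\big\}.
\]
If $(1,\theta_1)$ is the only element of $\G$ with $\theta=\theta_1$, then $\G$ is connected.
\end{lemma}

\begin{proof}
The inequalities say that $w\geq0$, and that $S_\theta w\geq w$ wherever $w>0$. They are homogeneous in $w$, so we may describe paths in $\G$ by nonzero solutions and normalize afterwards.

The set $\G$ is compact and contains the segment $\{1\}\times[\theta_0,\theta_1]$. Suppose that some component $\mathcal C$ misses this segment. Choose $(w,\theta)\in\mathcal C$ with $\theta$ maximal, so that $\theta<\theta_1$, and subject to this with $I:=\{w>0\}$ of least cardinality. Write $S=S_\theta$. Let $M\xi:=\one_I(S\xi-\xi)$, which is a self-adjoint operator on the functions supported in $I$.

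\emph{Step 1: $\ker M\subset\R w$.} Suppose $\xi\in\ker M$ is not a multiple of $w$. Changing its sign if necessary, we may assume that it has a negative entry. We have $M(w+s\xi)=Mw\geq0$ and $w+s\xi\neq0$ for all $s$. Increasing $s$ from zero until an entry on $I$ first vanishes gives a path in $\mathcal C$ which ends at a smaller support. This contradicts the choice of $w$.

\emph{Step 2: there is a function $\delta$ with $S\delta>\delta$ on $I$, which vanishes off $I$ except possibly for a positive value at one point $j$ with $Sw(j)>0$.} If $M$ is invertible, take $\delta=M^{-1}\one_I$. Otherwise $\ker M=\R w$, so $Sw=w$ on $I$. We cannot have $Sw=w$ everywhere, for then the segment from $(w,\theta)$ to $(1,\theta)$ would lie in $\G$. Since $\E[Sw]=\E[w\,S1]=\E w$, there must be a point $j\notin I$ with $Sw(j)>0$. Then
\[
\gamma:=\E[w\,S\one_j]=\E[\one_j\,Sw]>0.
\]
The function $\one_I(\gamma-S\one_j)$ is orthogonal to $w$, so it equals $M\xi$ for some $\xi$ supported in $I$. The choice $\delta=\xi+\one_j$ gives $S\delta-\delta=\gamma$ on $I$.

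\emph{Step 3.} For all small $s>0$, the function $w_s=w+s\delta$ is non-negative and satisfies $Sw_s>w_s$ wherever $w_s>0$. Hence $(w_s,\theta)\in\mathcal C$ after normalization. For fixed $s$ the strict inequalities persist as $\theta$ increases slightly, which contradicts the maximality of $\theta$.
\end{proof}

\begin{prop}\label{prop:bridge}
If $\dim V=1$, then $K\cap F\cap\Omega\neq\emptyset$.
\end{prop}

\begin{proof}
Let $\omega$ span $V$ and put $g=\omega\cdot\varphi(X)$, with the sign of $\omega$ chosen so that $\E g\leq0$. Since $\omega\cdot\varphi(\bar x)=\E[wg]$, Proposition \ref{prop:fold} reduces the claim to finding an admissible pair with $\E[wg]=0$. By Lemma \ref{lem:seed} there is an admissible pair $(w_0,\theta_0)$ with $\theta_0<\theta_1:=3\lambda$, where $w_0$ is the normalized indicator of a set $B'\subset\{g>0\}$.

Choose increasing finite $\sigma$-algebras $\mathcal F_n$ which contain $B'$ and together generate the Borel sets, and discard atoms of measure zero. Then $Y_n:=\E[Y|\mathcal F_n]\to Y$ in $L^2$. On $\mathcal F_n$-measurable functions, for which $\E[wY_n]=\E[wY]=\bar y$, define
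\[
S_\theta w:=\E w+2Y_n^T(A+\theta)^{-1}\E[wY_n].
\]
These operators are self-adjoint and fix the constants. If $(w,\theta_1)$ lies in the corresponding set $\G$, then Bessel's inequality and $w^2\leq w\,S_{\theta_1}w$ give
\[
\bar y^T\Sigma^{-1}\bar y\leq\E[w^2]-1\leq\bar y^T(\Sigma+\lambda/2)^{-1}\bar y .
\]
This forces $\bar y=0$ and then $w=1$. So $\G$ is connected by Lemma \ref{lem:pivot}. It contains $(1,\theta_1)$. It also contains $(w_0,\theta_0)$, as one sees by conditioning the inequality $w_0\leq U$ on the atoms inside $B'$. Since $\E g\leq0<\E[w_0g]$, some $(w_n,\vartheta_n)\in\G$ has $\E[w_ng]=0$.

Let $\beta_n=(A+\vartheta_n)^{-1}\E[w_nY]$. By Jensen's inequality and $w_n\leq1+2|\beta_n||Y_n|$,
\[
\theta_0^2|\beta_n|^2\leq\big|\E[w_nY_n]\big|^2\leq\E\big[w_n|Y_n|^2\big]\leq\E|Y|^2+2|\beta_n|\,\E|Y|^3 .
\]
So $\beta_n$ is bounded, and therefore $w_n$ is bounded in $L^2$. Along a subsequence, $\vartheta_n\to\theta\geq\theta_0$, $\beta_n\to\beta$, and $w_n\to w$ weakly in $L^2$. Moreover $(1+2\beta_n\cdot Y_n)_+\to(1+2\beta\cdot Y)_+$ in $L^2$. All the constraints pass to the limit, so $(w,\theta)$ is admissible and $\E[wg]=0$.
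\end{proof}

We can now prove the main result.

\begin{theorem}[Connectedness]\label{thm:main}
Let $q=2$ and $d,m\geq1$. Let $\mu$ be a probability measure on $\R^d$ with finite fourth moment, let $K$ be the closed convex hull of its support, and let $\pi$ be any minimizer of \eqref{DR}, with embedded distribution $\nu$.
\begin{enumerate}
\item[(i)] The map $\Lambda_\pi$ is single-valued and continuous on a connected, dense, relatively open subset of $K$.
\item[(ii)] The set $\Lambda_\pi(K)$ is connected.
\item[(iii)] If $\spt\mu$ is convex, then $\spt\nu=\Lambda_\pi(K)$. In particular, $\spt\nu$ is connected.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\lambda=0$, everything follows from Lemma \ref{lem:flat}. Suppose that $\lambda>0$.

(i) We show that $K\cap\Omega$ is dense and connected. It contains $K\setminus F$. By Lemma \ref{lem:seed}(iii), $F$ meets the affine hull of $K$ in an affine subspace of codimension $\dim V$, so $K\setminus F$ is dense in $K$. If $\dim V\geq2$, then the relative interior of $K$ remains connected after removing $F$. If $\dim V=1$, then $K\setminus F$ consists of two non-empty convex sets, and the point given by Proposition \ref{prop:bridge} lies in the closure of both. In either case $K\cap\Omega$ has a dense connected subset, and so is connected.

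(ii) It suffices to show that $\Lambda_\pi(K)$ is the closure of the connected set $T(K\cap\Omega)$. It is closed, because the graph of $\Lambda_\pi$ is closed and $|x|^2\leq\kappa+|y|^2$ on that graph. Let $x\in K\setminus\Omega$ and $y\in\Lambda_\pi(x)$. By Lemma \ref{lem:seed}(iii) there is $x_1\in K$ such that $v:=P\varphi(x_1)\neq0$ and $Py$ is a non-negative multiple of $v$. For $0<s\leq1$ the point $x_s=(1-s)x+sx_1$ lies in $K\setminus F$, and $PT(x_s)=sv/h(x_s)$. Any limit $z$ of $T(x_s)$ as $s\to0$ thus lies in $\Lambda_\pi(x)$, with $Pz$ a non-negative multiple of $v$. By \eqref{sphere}, $z=y$.

(iii) The measure $\nu$ is concentrated on the closed set $\Lambda_\pi(K)$. Conversely, $Y=T(X)$ on $\{X\in\Omega\}$ and $T$ is continuous. So $T(x)\in\spt\nu$ for every $x\in\spt\mu\cap\Omega=K\cap\Omega$, and we take closures.
\end{proof}

\section{Samples and other exponents}\label{sec:other}
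We return to general $q\geq1$. Both the statement about samples and the counterexamples rest on a standard compactness argument.

\begin{lemma}\label{lem:stability}
Let $K\subset\R^d$ be compact.
\begin{enumerate}
\item[(i)] If $\mu$ is supported in $K$ and $\pi$ is optimal with $\E Y=0$, then $|y|\leq4\diam K$ for all $y\in\Lambda_\pi(K)$.
\item[(ii)] Let $\mu_n\to\mu$ weakly on $K$, and let $\pi_n$ be optimal for $\mu_n$ with $\E Y=0$. Then a subsequence converges weakly to a plan $\pi$ which is optimal for $\mu$. Along it, every limit $(x,y)$ of points of $\spt\pi_n$ satisfies $y\in\Lambda_\pi(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $D=\diam K$. Comparison with a constant map gives $\J(\pi)\leq D^{2q}$, so $\||Y-Y'|^q\|_{L^2}\leq2D^q$. Hence some $z$ has $\||z-Y|^q\|_{L^2}\leq2D^q$, and $J_\pi(z|x)^{1/2}\leq3D^q$ for $x\in K$. For $y\in\Lambda_\pi(x)$, Jensen's inequality now gives $|y|^q\leq\||y-Y|^q\|_{L^2}\leq4D^q$.

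(ii) By (i) the plans are supported in a fixed compact set. So along a subsequence $\pi_n\to\pi\in\Pi(\mu)$, $\J(\pi_n)\to\J(\pi)$, and $J_{\pi_n}\to J_\pi$ locally uniformly. The last fact gives the claim about limits of support points. Gluing an optimal plan for $\mu$ to Wasserstein-optimal couplings of $\mu$ and $\mu_n$ yields plans in $\Pi(\mu_n)$ whose costs tend to $\min_{\Pi(\mu)}\J$. Thus $\pi$ is optimal.
\end{proof}

Define the \emph{largest gap} of a finite set to be the greatest distance between the two parts of a partition into two non-empty sets. It is the length of the longest edge of a minimum spanning tree.

\begin{corollary}\label{cor:samples}
Let $q=2$, let $\mu$ have compact convex support, and let $\mu_n$ be the empirical measure of the first $n$ points of an independent sample from $\mu$. Almost surely, for every choice of optimal embeddings of the $\mu_n$, the largest gap of the embedded point cloud tends to zero.
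\end{corollary}

\begin{proof}
Almost surely $\mu_n\to\mu$. Suppose the largest gap exceeds $\e>0$ along a subsequence, and pass to a further subsequence as in Lemma \ref{lem:stability}, with $K=\spt\mu$. Every point of $\spt\nu$ is a limit of points of $\spt\nu_n$, by weak convergence. Every limit of such points lies in $\Lambda_\pi(K)$, which equals $\spt\nu$ by Theorem \ref{thm:main}. So $\spt\nu_n$ converges in the Hausdorff distance to a connected set, which is a contradiction.
\end{proof}

In the opposite direction, a gap in $\Lambda_\pi(K)$ survives small changes of the measure. This lets us compute with a few atoms and then spread their mass over $K$.

\begin{corollary}\label{cor:gap}
Let $m=1$ and let $\mu_0$ be supported in a compact set $K$. Suppose that for every optimal plan $\pi$ of $\mu_0$ there are $N-1$ points outside $\Lambda_\pi(K)$ which divide $\R$ into $N$ intervals, each containing $\Lambda_\pi(x)$ for some $x\in K$. Then for every $\mu$ with support $K$ which is weakly close enough to $\mu_0$, and every optimal plan of $\mu$, the set $\spt\nu$ has at least $N$ components.
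\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:stability} to a sequence of counterexamples $\mu_n\to\mu_0$. For large $n$, the set $\spt\nu_n$ avoids the $N-1$ points associated with the limit plan. Since $\spt\pi_n$ projects onto $K$, it also meets each of the $N$ intervals. This is a contradiction.
\end{proof}

If $K$ is a convex polygon, such a $\mu$ can be chosen to have a smooth, strictly positive density on $K$.

\begin{theorem}[Other Exponents]\label{thm:exponents}
Let $m=1$ and $q\in[1,\infty)\setminus\{2\}$. There is a smooth positive probability density on a triangle in $\R^2$ for which every optimal embedded distribution has disconnected support.
\end{theorem}

\begin{proof}
We apply Corollary \ref{cor:gap} with $N=2$ to a measure $\mu_0$ with two atoms on the horizontal axis. Its optimal cost is zero, so up to an isometry of $\R$ its only optimal plan is projection onto that axis.

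\emph{The case $1\leq q<2$.} Put mass $1/2$ at $(0,0)$ and $(1,0)$, and let $K$ be the triangle with third vertex $(1/4,R)$, where $R$ is large. If $r_0,r_1$ are the distances from $x$ to the two atoms, then
\[
J(y):=J_\pi(y|x)=\tfrac12\big(r_0^q-|y|^q\big)^2+\tfrac12\big(r_1^q-|1-y|^q\big)^2 .
\]
As $y\to0$ we have $J(y)+J(-y)-2J(0)=-2r_0^q|y|^q+O(y^2)$. Hence $0\in\Lambda_\pi(x)$ only if $x=0$, and $\Lambda_\pi(0)=\{0\}$.

Every $x\in K\setminus\{0\}$ near the origin has $r_1<1$, because the angle of $K$ there is acute. For such $x$ and $0<y<1$ we have $2r_1^q<2\leq(1+y)^q+(1-y)^q$, which gives $J(-y)>J(y)$. So these points have no minimizer in $(-1,0)$. By compactness of $K$ and the closed graph property, $\Lambda_\pi(K)$ misses an interval $(-\e,0)$.

At the third vertex $r_0<r_1$. The identity $J(y)-J(1-y)=(r_1^q-r_0^q)(|y|^q-|1-y|^q)$ excludes minimizers $y>1/2$. On $[0,1/2]$ the function $J$ is of order $R^{2q}$, whereas $J(-r_0)=O(R^{2q-2})$. So for large $R$ all minimizers at this vertex are negative, while $\Lambda_\pi((1,0))=\{1\}$.

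\emph{The case $q>2$.} Let $\mu_0$ be the law of $(a,0)$, where $a=1-p$ with probability $p$ and $a=-p$ otherwise. Then $\E a=0$, $m_2:=\E a^2=p(1-p)$ and $\E a^3=(1-2p)m_2$. Fix $p$ so small that
\[
\xi_*:=-\tfrac12(q-2)(1-2p)<-p .
\]
Consider $x=(\xi,r)$ with $\xi\in[\xi_*-1,1]$ and $r\geq0$. For large $r$ we have $J_\pi(r|x)=O(r^{2q-2})$. Since $|u^q-v^q|\geq v^{q-1}|u-v|$ for $u,v\geq0$, every minimizer has the form $y=\sigma(r+s)$ with $\sigma=\pm1$ and $|s|\leq C$. Here $C$ is independent of $x$, and by local boundedness it can be chosen to work for all $r\geq0$. As $r\to\infty$, uniformly in $\xi$ and $|s|\leq C$,
\[
\frac{|y-a|^q-|x-(a,0)|^q}{qr^{q-1}}=s-\sigma a+\frac{(q-1)(s-\sigma a)^2-(\xi-a)^2}{2r}+O(r^{-2}).
\]
Squaring and averaging gives $m_2+s^2+Q(s)/r+O(r^{-2})$, where $Q$ is a polynomial with bounded coefficients and $Q(0)=-\sigma\big((q-2)\E a^3+2\xi m_2\big)$. Therefore
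\[
\min_{|s|\leq C}\frac{J_\pi(\sigma(r+s)|x)}{q^2r^{2q-2}}=m_2-\frac{2m_2\,\sigma(\xi-\xi_*)}{r}+O(r^{-2}).
\]
Let $\delta=\min\{1,(-p-\xi_*)/2\}$. It follows that there is $r_*>C$ such that all minimizers have the sign of $\xi-\xi_*$ whenever $r\geq r_*$ and $|\xi-\xi_*|\geq\delta$.

Let $K$ be the triangle spanned by the atoms and $(\xi_*-1,R)$. There is $\tau>0$, independent of $R$, such that the points of $K$ with $r\leq\tau R$ have $\xi\geq\xi_*+\delta$. Their minimizers satisfy $y\geq-r_*-C$. The minimizers at the other points of $K$ satisfy $|y|\geq\tau R-C$. For large $R$, the set $\Lambda_\pi(K)$ thus misses the non-empty interval $(C-\tau R,\,-r_*-C)$. The third vertex is sent to its left, and the atoms to its right.
\end{proof}

For Kruskal's stress every atom creates a concave kink in the marginal problem, and many kinks can produce gaps at once.

\begin{theorem}[Kruskal's Stress]\label{thm:kruskal}
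Let $q=m=1$ and $N\geq2$. There is a smooth positive probability density on a convex polygon in $\R^2$ for which the support of every optimal embedded distribution has at least $N$ components.
\end{theorem}

\begin{proof}
Let $x_0=0$. Perturb $2N$ distinct points of the unit circle to obtain $x_1,\dots,x_{2N}$ with distinct norms, such that $x_i\cdot(x_j-x_i)<0$ for all $i\geq1$ and $j\neq i$. Let $K$ be the convex hull of $x_0,\dots,x_{2N}$. There is then $\gamma>0$ such that
\begin{equation}\label{vertex}
|x|-|x_i|\leq-\gamma|x-x_i|\qquad\text{for $i\geq1$ and all $x\in K$ near $x_i$.}
\end{equation}
Let $\mu_0$ have mass $p_0=1-\e$ at $x_0$ and $p_i=\e/(2N)$ at each other $x_i$, and let $\pi$ be optimal.

As a function of the conditional law $\nu_i$ at $x_i$, the cost is an affine term plus $p_i^2\iint|y-y'|^2d\nu_i\,d\nu_i$. So $\nu_i$ is a Dirac mass at a minimizer $y_i$ of $J_\pi(y|x_i)-p_i|y-y_i|^2$, and hence $\Lambda_\pi(x_i)=\{y_i\}$. Translate so that $y_0=0$. The map $x\mapsto|x|$ has cost $O(\e^2)$, while $\J(\pi)\geq2p_0p_i(|x_i|-|y_i|)^2$. Thus $|y_i|=|x_i|+O(\sqrt\e)$. Fix $\e$ so small that the $y_j$ are distinct for every optimal plan and $\e<\gamma(1-\e)$. After a reflection, at least $N$ of the $y_i$ are positive. By Corollary \ref{cor:gap}, it suffices to show that $\Lambda_\pi(K)$ misses an interval immediately to the right of each positive $y_i$.

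Suppose instead that $z_n\in\Lambda_\pi(\xi_n)$, where $z_n$ decreases strictly to $y_i$ and $\xi_n\to\xi$ in $K$. Then $y_i\in\Lambda_\pi(\xi)$. This forces $\xi=x_i$, since otherwise the term $-2p_i|\xi-x_i||y-y_i|$ gives $J_\pi(\cdot|\xi)$ a concave kink at $y_i$. For large $n$ the signs $s_j=\sign(z_n-y_j)$ do not depend on $n$, and $s_0=1$. The critical point equation reads
\[
z_n=G(\xi_n),\qquad G(x):=\sum_jp_j\big(y_j+s_j|x-x_j|\big).
\]
In the limit $G(x_i)=y_i$. By \eqref{vertex},
\[
z_n-y_i\leq(1-\e)\big(|\xi_n|-|x_i|\big)+\e|\xi_n-x_i|\leq0,
\]
which is a contradiction.
\end{proof}

The densities in the last two theorems are far from uniform, and the extra components carry little mass. For larger exponents neither feature is needed.

\begin{theorem}[The Ball]\label{thm:ball}
Let $m=1$, $q\geq2$ and $a=1/\sqrt2$. Let $\nu_d$ be any optimal embedded distribution, with mean zero, of the uniform distribution on the unit ball of $\R^d$. Then $\nu_d\to\frac12(\delta_{-a}+\delta_a)$ weakly as $d\to\infty$. If $q\geq3$, there is $\e>0$ such that $\spt\nu_d\cap(-\e,\e)=\emptyset$ for all large $d$.
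\end{theorem}

\begin{proof}
By Lemma \ref{lem:stability}(i), all $\nu_d$ are supported in $[-8,8]$. Let $\nu$ be a subsequential limit, with moments $m_2,m_4$. Since $|X-X'|^2\to2$ in probability, the cost of the map $x\mapsto a\sign(x_1)$ tends to $2^{q-1}$. Using $|1-s^{q/2}|\geq|1-s|$ for $s=|y-y'|^2/2$, we obtain
\[
\tfrac12\geq\iint\big(1-s^{q/2}\big)^2d\nu\,d\nu\geq\iint(1-s)^2d\nu\,d\nu=\tfrac12+2\big(m_2-\tfrac12\big)^2+\tfrac12\big(m_4-m_2^2\big).
\]
So $y^2=1/2$ for $\nu$-almost every $y$. As $\nu$ has mean zero, this proves the first claim.

Suppose that along a subsequence there are points $(x_d,y_d)$ in the supports of the optimal plans with $y_d\to0$. We may assume that $1+|x_d|^2\to R^2$ for some $R\geq1$. Then $|x_d-X|\to R$ in probability. So the marginal problems at $x_d$ converge locally uniformly to $\frac12\big(f(a+y)+f(a-y)\big)$, where $f(r)=(R^q-|r|^q)^2$, and $y=0$ must minimize this limit. However,
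\[
f''(a)=2qa^{q-2}\big((2q-1)2^{-q/2}-(q-1)R^q\big)<0
\]
for $q\geq3$, because $(2q-1)/(q-1)\leq5/2<2^{q/2}$. This is a contradiction.
\end{proof}

\begin{remark}\label{rem:thin}
The first claim of Theorem \ref{thm:ball} includes $q=2$. In that case the two concentrations are joined for every $d$, by Theorem \ref{thm:main}, but the mass between them tends to zero. So Theorem \ref{thm:main} cannot be strengthened to a lower bound on that mass which is independent of the dimension.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have determined the exponents in \eqref{DR} for which an optimal embedding can disconnect convex data: all except $q=2$. For the quartic cost, a gap which persists in globally optimal embeddings of growing samples from a compactly supported distribution shows that the support is not convex. For every other exponent, including that of Kruskal's stress, such a gap can be produced by the cost alone, even with exact optimization and unlimited data.

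Several questions remain open.
\begin{itemize}
\item Can an optimal quartic embedding of convex data have holes, or is its support always contractible?
\item For log-concave data, how quickly can the mass in Remark \ref{rem:thin} decay with $d$? This governs the sample size at which Corollary \ref{cor:samples} takes effect.
\item Our counterexamples have $m=1$. For which $q\neq2$ do they persist when $m\geq2$, and can Kruskal's stress disconnect the uniform distribution on a convex body?
\end{itemize}

\end{document}
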